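# The Exact Inherent Privacy of Converged Latent Dirichlet Allocation Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Dirichlet Allocation (LDA) is commonly trained by Collapsed Gibbs Sampling (CGS), whose randomness provides some differential privacy by itself. However, the published bound on this inherent privacy grows linearly with word frequencies and with the number of iterations, so it says nothing about a sampler that has converged. We ask how much privacy is left at convergence. We show that if documents have at most $L$ words, one topic matrix drawn from the unmodified LDA posterior is $(\epsilon,\delta)$-differentially private with $\epsilon$ independent of the corpus. We also determine the exact worst-case loss. For a document prior $\alpha\ge1$ and the replacement of one frequent word by another, the threshold above which $\delta$ vanishes is
$$\epsilon^*=4\log\Big(1+\frac{L-1}{\alpha}\Big).$$
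Furthermore, we find the exact threshold for every $\alpha>0$ and, given enough topics, for the replacement of several words or a whole document. The main tool is a sharp bound, valid on every corpus, on how unequal the topic sizes can be.

## I. Introduction

Latent Dirichlet Allocation (LDA) [1] summarizes a collection of documents by a few distributions over words, called topics. It is often fitted to sensitive text, and a published topic matrix can reveal which documents were used to train it [2]. Differential privacy (DP) [3] is the standard way to limit such leakage.

A widely used training algorithm for LDA is Collapsed Gibbs Sampling (CGS) [4]. Zhao et al. [5] treated each CGS update as an exponential mechanism and bounded the resulting *inherent privacy* under the replacement of one word. When the two words involved each occur $n$ times elsewhere, their bound is at least $4n\log(1+1/\beta)$ per iteration, where $\beta$ is the topic-word prior. It is then summed over iterations. They respond to this growth with noise and clipping.

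However, CGS is meant to be run until it converges, and in that limit the bound is infinite. This leaves a natural question: **how private is the model that a converged sampler produces?** General results on posterior sampling do not answer it. The LDA likelihood ratio is unbounded, and the posterior can have several modes between which a single word decides.

We show that the answer is governed by the document length $L$ and the document-topic prior $\alpha$, through
$$\kappa=1+\frac{L-1}{\alpha}.$$
Our contributions are the following.

1. We prove that on every corpus, the posterior keeps the sizes of any two topics within a factor $\kappa$ of each other, up to explicit fluctuations (Proposition 2). We also find the optimal factor $\Lambda$ for large corpora, which equals $\kappa$ when $\alpha\ge1$ (Propositions 3–5).
2. We deduce that one posterior draw of the topic matrix is $(\epsilon,\delta)$-DP with $\epsilon$ independent of the corpus (Theorem 1). To our knowledge, this is the first such guarantee for LDA without added noise, clipping, truncation or tempering.
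3. We determine the exact privacy threshold for frequent words (Theorems 2 and 3). For one word it is $2\log(\kappa\Lambda)$, which depends on neither $\beta$ nor the number of topics.
4. We show that the threshold is nearly attained at ordinary values of $\delta$. For $\alpha\ge1$ and $\delta=10^{-6}$, the optimal $\epsilon$ for frequent words is within $0.031$ of $4\log\kappa$ (Theorem 4).

Section II discusses related work and Section III gives the background. Section IV proves the corpus-independent guarantee. Sections V and VI give matching upper and lower bounds on the threshold. Section VII evaluates the bounds, and Section VIII concludes. The main proofs are in the appendices.

## II. Related Work

### A. LDA Training with Differential Privacy

Existing private LDA algorithms perturb the computation. Noise has been added to variational statistics [6], to the stages of a spectral method [7], and to the counts used by CGS [5], [8]. The closest work is [5], from which we take the question of inherent privacy and the word-replacement model. Its adversary watches every iteration. Ours sees only the end of training, so our results complement that work.

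### B. Intrinsic Privacy of Posterior Sampling

A posterior draw is private when the log-likelihood ratio is bounded [9], [10], and a similar argument applies to individual Gibbs updates [11]. Minami et al. [12] replace boundedness by convexity and Lipschitz conditions. Geumlek et al. [13] treat conjugate exponential families, including the Dirichlet-categorical model, which is LDA with one topic.

Zhou and Liu [14] express the Rényi privacy loss of a posterior draw through exponential moments of the log-likelihood ratio. They bound these moments for categorical, Gaussian and generalized linear models. For a categorical likelihood with a general prior, their explicit guarantee restricts all probabilities to $[\eta,1-\eta]$ and gives $\epsilon=2\log((1-\eta)/\eta)$. This diverges as the restriction is lifted. We need no such restriction.

Bertazzi et al. [15] show that the privacy of a convergent Markov chain is ultimately that of its target distribution. We compute this limiting privacy for CGS.

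### C. Topic Sizes in LDA

Symmetric document priors are known empirically to favor topics of similar size; see Wallach et al. [16]. We prove a sharp worst-case form of this effect and show that it is a source of privacy.

## III. Preliminaries

### A. LDA and Collapsed Gibbs Sampling

A corpus $D$ has $N$ tokens $w_1,\dots,w_N$ from a public vocabulary of $V$ words. **Every document has at most $L$ tokens**, where $L\ge2$.

LDA with $K\ge2$ topics draws each row $\phi_k$ of a topic matrix $\Phi=(\phi_k^t)$ from the symmetric distribution $\mathrm{Dir}(\beta)$. For each document $m$ it draws $\theta_m\sim\mathrm{Dir}(\alpha)$. Each token $j$ of that document then receives a topic $z_j\sim\theta_m$ and a word $w_j\sim\phi_{z_j}$. We never assume that $D$ was generated in this way.

**Table I. Notations**

| Symbol | Meaning |
|---|---|
| $n_k^t$ | number of tokens of word $t$ assigned to topic $k$ |
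| $n_m^k$ | number of tokens of document $m$ assigned to topic $k$ |
| $n_k$, $N_k$ | topic size $\sum_t n_k^t$, and $n_k+V\beta$ |
| $\phi^t$ | column $(\phi_1^t,\dots,\phi_K^t)$ of $\Phi$ |
| $(x)_j$ | rising factorial $x(x+1)\cdots(x+j-1)$ |

With $p(\mathbf z)=\prod_{m,k}(\alpha)_{n_m^k}$, the posterior and its marginal are
$$\pi_D(\mathbf z,d\Phi)\propto p(\mathbf z)\prod_j\phi_{z_j}^{w_j}\prod_k\mathrm{Dir}(\beta)(d\phi_k),\tag{1}$$
$$\pi_D(\mathbf z)\propto p(\mathbf z)\prod_k\frac{\prod_t(\beta)_{n_k^t}}{(V\beta)_{n_k}}.\tag{2}$$
Training has two stages.

- **Burn-in.** CGS repeatedly resamples the topic of each token. A token of word $t$ in document $m$ receives topic $k$ with probability
$$p_k\propto(n_k^t+\beta)(n_m^k+\alpha)/N_k,\tag{3}$$
where the counts exclude that token. The law of $\mathbf z$ converges to (2).
- **Release.** Given $\mathbf z$, each row $\phi_k$ is drawn from its conditional Dirichlet distribution. Equivalently, one draws independent variables $G_k^t\sim\mathrm{Gamma}(n_k^t+\beta)$ of unit scale and sets
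$$\phi_k^t=G_k^t/G_k,\qquad G_k=\sum_tG_k^t.\tag{4}$$

The release must be a draw. The conditional mean $(n_k^t+\beta)/N_k$ can expose the exact counts.

### B. Differential Privacy

For probability measures $P,Q$, let $\Delta_\epsilon(P\|Q)=\sup_E\,(P(E)-e^\epsilon Q(E))$.

**Definition 1.** A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any two neighboring datasets satisfy $\Delta_\epsilon(P\|Q)\le\delta$.

We use a high-probability version of the standard bounded-range argument (cf. [17]).

**Lemma 1.** Suppose $dP/dQ$ is proportional to a positive function $R$. If $\log R$ lies in a fixed interval of length $\epsilon$ with probability at least $1-\delta$ under both $P$ and $Q$, then $\Delta_\epsilon(P\|Q)\le\delta$.

*Proof.* Let $I$ be the event that $\log R$ lies in the interval. The density of $P(\cdot\mid I)$ with respect to $Q(\cdot\mid I)$ is $R/\mathbb E_Q[R\mid I]\le e^\epsilon$. Hence $P(E)\le\delta+(1-\delta)P(E\mid I)\le\delta+e^\epsilon Q(E)$. ∎

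## IV. Converged CGS: A Corpus-Independent Privacy Guarantee

### A. Limitations of the Existing Methods

Composition over iterations cannot describe the limit of infinitely many iterations. A uniform bound on the likelihood ratio is also unavailable, because a column $\phi^t$ can be arbitrarily close to zero. For the same reason, pure DP fails. We must therefore control where the posterior places its mass on an arbitrary corpus.

### B. Model Assumptions

*1) Neighboring Datasets:* For $1\le g\le L$, two corpora $D,D'$ are **$g$-neighbors** if they agree outside $g$ positions of one document. At these positions $D$ has words $t_1,\dots,t_g$ and $D'$ has words $t'_1,\dots,t'_g$. The case $g=1$ is the word replacement of [5], and $g=L$ replaces a whole document.

The pair has **frequency at least $n$** if each of these $2g$ words occurs at least $n$ times outside the replaced positions. Every pair has frequency at least $0$. We write
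$$\kappa_g=\prod_{i=1}^g\Big(1+\frac{L-i}{\alpha}\Big),\qquad\text{so that }\kappa_1=\kappa.$$

*2) Adversary Model:* The curator is trusted and draws $(\mathbf z,\Phi)\sim\pi_D$. The adversary sees $\Phi$ and the final topics of all tokens outside the replaced positions. We denote the law of this view by $P_D$. Our lower bounds use only $\Phi$.

Suppose a finite burn-in brings $\mathbf z$ within total variation distance $\gamma$ of (2) on both corpora. Then our upper bounds hold with $\delta+(1+e^\epsilon)\gamma$ in place of $\delta$, as in [10], [15]. We do not bound the time needed to reach that distance.

### C. Basic Idea

Consider the column totals $S_t=\sum_kG_k^t$ in (4). The variable $S_t$ has a Gamma distribution whose shape is $K\beta$ plus the frequency of $t$. This distribution does not depend on $\mathbf z$, so it is the same in every mode of the posterior. The likelihood ratio is determined by these totals, up to a factor controlled by the document length and the imbalance between topics.

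**Proposition 1.** For $g$-neighbors, $dP_D/dP_{D'}$ is proportional to a function $R$ of the view such that
$$\Big|\log R-\sum_{i=1}^g\log\frac{S_{t_i}}{S_{t'_i}}\Big|\le\log\kappa_g+g\log\frac{\max_kG_k}{\min_kG_k}.$$

*Proof.* See Appendix A.

It remains to control the imbalance. The denominator in (3) attracts tokens to small topics, and a document can resist this attraction by a factor of at most $\kappa$. The next result shows that the word factor in (3) cannot sustain any further imbalance.

**Proposition 2 (Topic balance).** For every corpus, all topics $k\ne l$ and every $\zeta>0$,
$$\pi_D\Big(\sqrt{N_l/\kappa}\ge\sqrt{N_k}+\zeta\Big)\le\Big(2+\frac N\beta\Big)e^{-\zeta^2/8}.$$

*Proof.* See Appendix B.

### D. Privacy Analysis

**Theorem 1.** Let $\alpha,\beta>0$ and $\delta\in(0,1)$. Put $\omega(v)=\sqrt{2v}+v$ and
$$A=n+K\beta,\qquad\tau=\log\frac{4K^2(1+N/\beta)}{\delta},\qquad N_*=\max\Big\{V\beta,\ \frac N{2K\kappa}-8\tau\Big\}.$$
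All $g$-neighbors with $N$ tokens and frequency at least $n$ satisfy $\Delta_\epsilon(P_D\|P_{D'})\le\delta$, where
$$\epsilon=2\log(\kappa_g\kappa^g)+12g\,\omega\Big(\frac\tau{N_*}\Big)+4g\,\omega\Big(\frac{\log(8g/\delta)}A\Big)+2g\log\Big(1+\frac gA\Big).\tag{5}$$

*Proof.* See Appendix C.

Since $\tau/N_*\to0$ as $N\to\infty$, the supremum of (5) over $N$ is finite. Taking $n=0$ therefore gives **one finite $\epsilon$ that is valid for all corpora and all words**. For $g=1$ the leading term is $4\log\kappa$. The other terms vanish as the corpus and the word frequencies grow.

## V. Privacy Threshold: The Upper Bound

### A. Definition of the Threshold

From now on we fix $K,V,\alpha,\beta,L$ and $g$. Define
$$\delta_n(\epsilon)=\sup\Delta_\epsilon(P_D\|P_{D'}),\qquad\delta_\infty(\epsilon)=\inf_n\delta_n(\epsilon),$$
where the supremum is over $g$-neighbors of any size with frequency at least $n$. We look for the value of $\epsilon$ at which $\delta_\infty$ becomes zero.

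### B. The Optimal Balance Constant

A small topic can abandon a fraction $x$ of its mass and use it to imitate a large topic. This costs a factor $1-x$ for each token of the small topic. A document with $j$ tokens in the large topic gains at least the factor
$$H_j(x)=\sum_{i=0}^j\binom ji\frac{(\alpha)_i(\alpha)_{j-i}}{(\alpha)_j}\,x^i.$$
Comparing cost and gain leads to the constant
$$\Lambda=\inf_{0<x<1}\frac{-L\log(1-x)}{\log H_L(x)}.\tag{6}$$

**Proposition 3.** We have $1<\min\{\kappa,L\}\le\Lambda\le\kappa$. In particular, $\Lambda=\kappa$ when $\alpha\ge1$.

**Proposition 4.** For each $\Lambda'>\Lambda$ there are constants $C,c>0$ such that every corpus satisfies
$$\pi_D\big(\max_kn_k\ge\Lambda'\min_kn_k\big)\le Ce^{-cN}.$$

*Proof of both propositions.* See Appendix D.

For small $\alpha$ this improves on Proposition 2. Indeed, $H_L(x)\ge1+x^L$, so $\Lambda$ stays bounded as $\alpha\to0$ while $\kappa$ diverges.

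### C. Privacy Analysis

**Theorem 2.** Let
$$\epsilon_g^*=2\log(\kappa_g\Lambda^g).$$
For every $\epsilon>\epsilon_g^*$ there are constants $C,c>0$ such that $\delta_n(\epsilon)\le Ce^{-cn}$.

*Proof.* See Appendix D.

## VI. Worst-Case Corpora: The Matching Lower Bound

### A. Basic Idea

We build a corpus in which one topic is as small as possible. The target document belongs to this topic. A word is then far more likely in the target document if the word also belongs to the small topic. Finally, we make the replaced words frequent while leaving their topics undecided, so that one more occurrence has a large effect.

### B. Attaining the Balance Constant

Write $u^L$ for the document consisting of $L$ copies of the word $u$. Choose $K$ distinct *anchor words* $a_1,\dots,a_K$ and a rational number $\rho\in(1/\Lambda,1)$. Put $\nu=(1,\dots,1,\rho)$. For $M$ with $\rho M$ an integer, let the corpus $B_M$ contain $\nu_kM$ copies of $a_k^L$ for each $k$. Let $e_k$ be the $k$-th unit vector in $\mathbb R^K$.

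**Proposition 5.** Under $\pi_{B_M}$, relabel the topics to maximize $\sum_k\phi_k^{a_k}$. Then $\phi^{a_k}\to e_k$ and $n_k/(ML)\to\nu_k$ in probability as $M\to\infty$. Hence the constant $\Lambda$ in Proposition 4 cannot be lowered when $V\ge K$.

*Proof.* See Appendix E.

### C. Privacy Analysis

**Theorem 3.** Let $K\ge g+1$ and $V\ge K+4g$. For all $\alpha,\beta>0$ and every $0\le\epsilon<\epsilon_g^*$, we have $\delta_\infty(\epsilon)>0$.

Theorems 2 and 3 identify $\epsilon_g^*$ as the exact threshold. The next theorem shows that, for one word and $\alpha\ge1$, the loss occurs with substantial probability.

**Theorem 4.** Let $g=1$, $\alpha\ge1$, $\beta>0$ and $V\ge K+4$. For every $\delta\in(0,1)$,
$$4\log\kappa+3\log(1-\delta^{1/3})\ \le\ \inf\{\epsilon\ge0:\delta_\infty(\epsilon)\le\delta\}\ \le\ 4\log\kappa.$$

*Proof of both theorems.* See Appendix F.

Letting $L\to\infty$ in Theorem 4 shows that the length bound is necessary. Without it, for these parameters, the released matrix is not $(\epsilon,\delta)$-DP for any finite $\epsilon$ and any $\delta<1$.

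## VII. Evaluation

This section evaluates the formulas; we report no experiments.

**Table II. The exact word-level threshold $\epsilon_1^*$**

| | $\alpha=1$ | $\alpha=10$ | $\alpha=100$ |
|---|---|---|---|
| $L=10$ | 9.21 | 2.57 | 0.34 |
| $L=100$ | 18.42 | 9.56 | 2.75 |
| $L=1000$ | 27.63 | 18.46 | 9.59 |

*1) Effect of a Finite Corpus:* Take the settings of [5], namely $K=50$, $V=1000$, $\alpha=1$ and $\beta=0.01$. With $L=100$, $N=10^8$, $n=10^4$ and $\delta=10^{-6}$, Theorem 1 gives $\epsilon<19.9$, close to the threshold $18.42$. The inherent bound of [5], which is a pure DP bound for the sampled topics of all tokens, exceeds $1.8\times10^5$ for a single iteration.

*2) Effect of the Priors:* Increasing $\beta$ improves the terms of (5) that concern rare words and small corpora, but it does not move the threshold. A small threshold requires a large $\alpha$. As $\alpha\to\infty$, the threshold is asymptotic to $4(L-1)/\alpha$ for one word and to $3L(L-1)/\alpha$ for a whole document. At $\alpha=1$, the whole-document value $2\log(L!\,L^L)$ offers no practical protection.

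## VIII. Conclusion

This paper determines how much inherent privacy remains once CGS has converged. The LDA posterior balances its topic sizes on every corpus of bounded-length documents, and this makes one draw of the topic matrix private independently of the corpus size. The exact threshold for frequent words is $2\log(\kappa_g\Lambda^g)$, which is $4\log(1+(L-1)/\alpha)$ for one word and $\alpha\ge1$. We leave open whether a comparable bound holds uniformly over all burn-in lengths, and what the exact threshold is when $K\le g$.

## References

[1] D. Blei, A. Ng and M. Jordan, "Latent Dirichlet allocation," *JMLR*, vol. 3, 2003.

[2] N. Manzonelli, W. Zhang and S. Vadhan, "Membership inference attacks and privacy in topic modeling," arXiv:2403.04451.

[3] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[4] T. Griffiths and M. Steyvers, "Finding scientific topics," *PNAS*, vol. 101, 2004.

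[5] F. Zhao, X. Ren, S. Yang, Q. Han, P. Zhao and X. Yang, "Latent Dirichlet allocation model training with differential privacy," *IEEE TIFS*, vol. 16, pp. 1290–1305; arXiv:2010.04391.

[6] M. Park, J. Foulds, K. Chaudhuri and M. Welling, "Variational Bayes in private settings (VIPS)," arXiv:1611.00340.

[7] C. DeCarolis, M. Ram, S. Esmaeili, Y.-X. Wang and F. Huang, "An end-to-end differentially private latent Dirichlet allocation using a spectral algorithm," arXiv:1805.10341.

[8] T. Huang et al., "Improving parameter estimation and defensive ability of latent Dirichlet allocation model training under Rényi differential privacy," *J. Comput. Sci. Technol.*, vol. 37, 2022.

[9] C. Dimitrakakis, B. Nelson, A. Mitrokotsa and B. Rubinstein, "Robust and private Bayesian inference," *ALT*, 2014.

[10] Y.-X. Wang, S. Fienberg and A. Smola, "Privacy for free: Posterior sampling and stochastic gradient Monte Carlo," *ICML*, 2015.

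[11] J. Foulds, J. Geumlek, M. Welling and K. Chaudhuri, "On the theory and practice of privacy-preserving Bayesian data analysis," *UAI*, 2016.

[12] K. Minami, H. Arai, I. Sato and H. Nakagawa, "Differential privacy without sensitivity," *NeurIPS*, 2016.

[13] J. Geumlek, S. Song and K. Chaudhuri, "Rényi differential privacy mechanisms for posterior sampling," *NeurIPS*, 2017.

[14] R. Zhou and F. Liu, "On inherent privacy of posterior sampling: A unified Rényi-divergence framework," arXiv:2610.19573.

[15] A. Bertazzi, T. Johnston, G. Roberts and A. Durmus, "Differential privacy guarantees of Markov chain Monte Carlo algorithms," *ICML*, 2025.

[16] H. Wallach, D. Mimno and A. McCallum, "Rethinking LDA: Why priors matter," *NeurIPS*, 2009.

[17] D. Durfee and R. Rogers, "Practical differentially private top-$k$ selection with pay-what-you-get composition," *NeurIPS*, 2019.

## Appendix A. Proof of Proposition 1

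Sum (1) over the topics $\mathbf k=(k_1,\dots,k_g)$ of the replaced tokens. The density of the view under $D$ is proportional to a factor common to both corpora, multiplied by
$$F=\sum_{\mathbf k}b(\mathbf k)\prod_i\phi_{k_i}^{t_i}.$$
Here $b(\mathbf k)$ is the factor by which $p(\mathbf z)$ grows when the replaced tokens are inserted. If they are inserted one at a time, the $i$-th contributes a factor between $\alpha$ and $\alpha+L-g+i-1$. Thus $\alpha^g\le b(\mathbf k)\le\kappa_g\alpha^g$.

By (4),
$$\frac F{\prod_iS_{t_i}}=\sum_{\mathbf k}\Big(\prod_i\frac{G_{k_i}^{t_i}}{S_{t_i}}\Big)\frac{b(\mathbf k)}{\prod_iG_{k_i}}.$$
The weights in parentheses sum to one. The left side therefore lies between $\alpha^g/(\max_kG_k)^g$ and $\kappa_g\alpha^g/(\min_kG_k)^g$. The same bounds hold for the corresponding quantity $F'/\prod_iS_{t'_i}$. Take $R=F/F'$. ∎

## Appendix B. Proof of Proposition 2

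Fix an integer $c\ge1$. Put $B=V\beta$, $E_i=\{n_k=i,\ n_l=c-i\}$ and $Q(\mathbf z)=\sum_tn_k^tn_l^t$.

**Step 1: comparing adjacent sizes.** Take $\mathbf z\in E_i$ and a token $j$ of word $t$ with $z_j=l$. Let $\mathbf z'\in E_{i+1}$ be obtained by moving this token to topic $k$. The ratio $\pi_D(\mathbf z')/\pi_D(\mathbf z)$ is $p_k/p_l$ in (3), and the two document factors differ by a factor of at most $\kappa$. Hence
$$(c-i-1+B)\,\pi_D(\mathbf z)\,(n_k^t(\mathbf z)+\beta)\le\kappa(i+B)\,\pi_D(\mathbf z')\,(n_l^t(\mathbf z')+\beta).$$
The pairs $(\mathbf z,j)$ correspond bijectively to the pairs $(\mathbf z',j)$ with $\mathbf z'\in E_{i+1}$ and $z'_j=k$. Summing over them gives
$$(c-i-1+B)\,\mathbb E[(Q+\beta n_l)\mathbf 1_{E_i}]\le\kappa(i+B)\,\mathbb E[(Q+\beta n_k)\mathbf 1_{E_{i+1}}].$$
Let $W_i=\mathbb E[(Q+\beta c/2)\mathbf 1_{E_i}]$. If $i+1\le c/2$, then $n_l\ge c/2$ on $E_i$ and $n_k\le c/2$ on $E_{i+1}$. In that case
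$$W_i\le\frac{\kappa(i+B)}{c-i-1+B}\,W_{i+1}.\tag{7}$$

**Step 2: iterating.** On $\{n_k+n_l=c\}$, the event in the proposition is either empty or of the form $\{n_k\le i^*\}$. In the second case put $y=i^*+B$ and $y'=(c-i^*+B)/\kappa$, so that $\sqrt{y'}-\sqrt y\ge\zeta$. Let $h=\lfloor(y'-y)/4\rfloor$.

For $i<i^*+h$, the factor in (7) is at most
$$\frac{y+h}{y'-h}\le\lambda:=1-\frac{y'-y}{2y'}<1.$$
Since $\kappa\ge1$, this also forces $i<c-i-1$. Hence $i+1\le c/2$, and (7) applies. We obtain $W_i\le\lambda^hW_{i+h}$ for all $i\le i^*$, where
$$\lambda^h\le\exp\Big(\frac12-\frac{(y'-y)^2}{8y'}\Big)\le2e^{-\zeta^2/8}.$$

Now sum over $i\le i^*$ and use $0\le Q\le c^2/4$:
$$\frac{\beta c}2\,\pi_D(n_k\le i^*,\ n_k+n_l=c)\le2e^{-\zeta^2/8}\Big(\frac{c^2}4+\frac{\beta c}2\Big)\pi_D(n_k+n_l=c).$$
Divide by $\beta c/2$ and sum over $1\le c\le N$. The event is empty when $c=0$. ∎

## Appendix C. Proof of Theorem 1

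For $X\sim\mathrm{Gamma}(b)$, the Chernoff bounds for the events $X\ge be^\psi$ and $X\le be^{-\psi}$ are $e^{-b(e^\psi-1-\psi)}$ and $e^{-b(e^{-\psi}-1+\psi)}$. For $\psi=\omega(v)$ we have $\psi^2/2\ge v$ and $e^{-\psi}\ge1-\sqrt{2v}$. Therefore
$$\Pr\big(|\log(X/b)|>\omega(v)\big)\le2e^{-bv}.\tag{8}$$
The following estimates hold under either corpus.

**Row totals.** Apply Proposition 2 with $\zeta=\sqrt{8\tau}$ to all ordered pairs of topics. Apply (8) with $v=\tau/N_k$ to each $G_k$, given $\mathbf z$. The total failure probability is at most $K^2(2+N/\beta)e^{-\tau}\le\delta/2$. Outside the failure event,
$$\frac N{K\kappa}\le\frac{\max_kN_k}\kappa\le\Big(\sqrt{\min_kN_k}+\sqrt{8\tau}\Big)^2\le2\min_kN_k+16\tau.$$
Thus $\min_kN_k\ge N_*$, and
$$\log\frac{\max_kG_k}{\min_kG_k}\le\log\kappa+2\sqrt{\frac{8\tau}{N_*}}+2\omega\Big(\frac\tau{N_*}\Big)\le\log\kappa+6\omega\Big(\frac\tau{N_*}\Big).$$

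**Column totals.** For each word $u$ involved in the replacement, let $A_u\ge A$ be $K\beta$ plus its frequency outside the replaced positions. The shape of $S_u$ lies in $[A_u,A_u+g]$. By (8), with probability at least $1-\delta/2$,
$$\Big|\sum_i\log\frac{S_{t_i}}{S_{t'_i}}-\sum_i\log\frac{A_{t_i}}{A_{t'_i}}\Big|\le2g\,\omega\Big(\frac{\log(8g/\delta)}A\Big)+g\log\Big(1+\frac gA\Big).$$

By Proposition 1, $\log R$ is within $\epsilon/2$ of the constant $\sum_i\log(A_{t_i}/A_{t'_i})$ with probability at least $1-\delta$ under both corpora. Lemma 1 completes the proof. ∎

## Appendix D. Proofs of Propositions 3 and 4 and Theorem 2

### Proof of Proposition 3

Since $H_L'(0)=L/\kappa$, letting $x\to0$ in (6) gives $\Lambda\le\kappa$. Put $u_j=(\alpha)_j/j!$. The coefficient of $x^j$ in $H_L$ is
$$\frac{u_ju_{L-j}}{u_L}=u_j\prod_{i=0}^{j-1}\frac{L-i}{L-i-1+\alpha}.$$

If $\alpha\ge1$, each fraction in the product is at most $b=L/(L-1+\alpha)\le1$. The coefficient is then at most $u_jb^j\le(b\alpha)_j/j!$. Thus $H_L(x)\le(1-x)^{-b\alpha}=(1-x)^{-L/\kappa}$, so $\Lambda\ge\kappa$.

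If $\alpha<1$, the ratio $u_{j+1}/u_j$ increases with $j$, so each coefficient is at most one. Thus $H_L(x)\le(1-x)^{-1}$, so $\Lambda\ge L$. ∎

### Proof of Proposition 4

For $\alpha\ge1$ we have $\Lambda=\kappa$. The claim then follows from Proposition 2 with $\zeta$ a small multiple of $\sqrt N$, because $V\beta$ is fixed. Assume $\alpha<1$ and fix $x\in(0,1)$.

**Step 1: $H_j(x)^{1/j}$ is nonincreasing in $j$.** We have $\sum_ju_jH_jy^j=((1-y)(1-xy))^{-\alpha}$. Differentiating in $y$ gives the Gegenbauer recurrence
$$H_{j+1}=(1+x)H_j-x\Big(1+\frac{\alpha(1-\alpha)}{(j+\alpha)(j+\alpha-1)}\Big)H_{j-1},\qquad j\ge1.$$
Thus $r_j=H_j/H_{j-1}$ satisfies $r_{j+1}\le1+x(1-1/r_j)\le\max\{1,r_j\}$.

Let $m_j=H_j^{1/j}\ge1$, and note that $r_1=m_1$. If $r_j\le m_j$, then $r_{j+1}\le m_j$. Since $m_{j+1}$ is a weighted geometric mean of $m_j$ and $r_{j+1}$, we get $r_{j+1}\le m_{j+1}\le m_j$. The claim follows by induction.

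**Step 2: the case $\beta=1$.** Let $\mathcal L(\Phi,\mathbf z)=p(\mathbf z)\prod_j\phi_{z_j}^{w_j}$ and $\mathcal L(\Phi)=\sum_{\mathbf z}\mathcal L(\Phi,\mathbf z)$. For $k\ne l$, let $\Phi^x$ be $\Phi$ with row $k$ replaced by $(1-x)\phi_k+x\phi_l$. Expanding this row gives
$$\mathcal L(\Phi^x)=\sum_{\mathbf z}\mathcal L(\Phi,\mathbf z)(1-x)^{n_k}\prod_m\sum_{i=0}^{n_m^l}\binom{n_m^l}i\frac{(\alpha+n_m^k)_i(\alpha)_{n_m^l-i}}{(\alpha)_{n_m^l}}x^i.$$
Here $i$ counts the tokens of document $m$ that use row $l$ through the modified row $k$. By Step 1, the sum over $i$ is at least $H_{n_m^l}(x)\ge H_L(x)^{n_m^l/L}$.

The map $\Phi\mapsto\Phi^x$ is injective with Jacobian $(1-x)^{V-1}$, and the prior is uniform. Hence $\int\mathcal L(\Phi^x)\,d\Phi\le(1-x)^{1-V}\int\mathcal L(\Phi)\,d\Phi$. Dividing by the last integral,
$$\mathbb E_{\pi_D}\big[(1-x)^{n_k}H_L(x)^{n_l/L}\big]\le(1-x)^{1-V}.$$

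Choose $x$ so that the ratio in (6), call it $\Lambda_x$, is less than $\Lambda'$. The integrand equals $(1-x)^{n_k-n_l/\Lambda_x}$. It is at least $e^{cN}$, for a constant $c>0$, whenever $n_l\ge\Lambda'n_k$ and $n_l\ge N/K$. Markov's inequality and a union bound over $k,l$ prove the claim.

**Step 3: general $\beta$.** Changing $\beta$ to $1$ changes each of the $K(V+1)$ rising factorials containing $\beta$ in (2) by a factor between $(N+2)^{-C}$ and $(N+2)^C$. So the two posteriors of $\mathbf z$ agree up to a factor polynomial in $N$. This preserves the exponential bound. ∎

### Proof of Theorem 2

Choose $\Lambda'>\Lambda$ and $\eta>0$ with $2\log\kappa_g+2g\log\Lambda'+8g\eta\le\epsilon$. Since $N\ge n$, Proposition 4 gives $\max_kN_k\le\Lambda'\min_kN_k$ and $\min_kN_k\ge n/(K\Lambda')$, except with probability exponentially small in $n$.

By (8), with a similar exception, $|\log(G_k/N_k)|\le\eta$ for all topics and $|\log(S_u/A_u)|\le\eta$ for all words involved in the replacement. Proposition 1 then confines $\log R$ to a fixed interval of length at most $\epsilon$ under both corpora. Apply Lemma 1. ∎

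## Appendix E. Proof of Proposition 5

For a nonnegative vector $v\in\mathbb R^K$ and $\theta\sim\mathrm{Dir}(\alpha)$, put
$$\|v\|=\big(\mathbb E\langle\theta,v\rangle^L/\mathbb E\theta_1^L\big)^{1/L}.$$
This function is convex, symmetric and homogeneous. By Minkowski's inequality, $\|v\|\le\sum_kv_k$, with equality only if $v$ has at most one nonzero entry. Up to an additive constant, the log-likelihood of $B_M$ is $ML\,U(\Phi)$, where
$$U(\Phi)=\sum_k\nu_k\log\|\phi^{a_k}\|.$$

**Step 1: a bound for one column.** Let $v\in[0,1]^K$ have sum $c$, and let $0\le\xi\le(c-1)_+$ with $\xi<1$. We claim that
$$\log\|v\|\le c-1-\xi-\Lambda^{-1}\log(1-\xi).\tag{9}$$
For $\xi=0$ this follows from $\log c\le c-1$. For $\xi>0$, the vector $v(1+\xi)/c$ is a convex combination of permutations of $(1,\xi,0,\dots,0)$. By (6), each of these has norm $H_L(\xi)^{1/L}\le(1-\xi)^{-1/\Lambda}$. Since $\log(c/(1+\xi))\le c-1-\xi$, we obtain (9).

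**Step 2: the maximizers of $U$.** Let $c_k$ be the sum of the column $\phi^{a_k}$, so that $\sum_kc_k\le K$. If $c_K=0$, then $U=-\infty$.

Suppose $0<c_K<1$. For $k<K$ choose $\xi_k\in[0,(c_k-1)_+]$ with
$$\sum_{k<K}\xi_k=\min\Big\{1-c_K,\ \sum_{k<K}(c_k-1)_+\Big\}.$$
Then $\sum_{k<K}(c_k-1-\xi_k)\le0$ and $\prod_{k<K}(1-\xi_k)\ge1-\sum_{k<K}\xi_k\ge c_K$. By (9), $U\le(\rho-1/\Lambda)\log c_K<0$.

Suppose $c_K\ge1$. Then
$$U\le\sum_k\nu_k(c_k-1)\le(\rho-1)(c_K-1)\le0.$$
Equality requires every anchor column to be a unit vector. These unit vectors are distinct, because the rows of $\Phi$ sum to one.

Thus $U$ attains its maximum value $0$ exactly when the anchor columns form a permutation matrix.

**Step 3: concentration.** The function $e^U$ is continuous on a compact set, and the prior has full support. So the posterior concentrates on the maximizers, and $\phi^{a_k}\to e_k$ after relabeling. Given such a $\Phi$, each document $a_k^L$ has all its tokens in topic $k$ with probability tending to one. Markov's inequality gives $n_k/(ML)\to\nu_k$. ∎

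## Appendix F. Proofs of Theorems 3 and 4

Besides the anchors, we use $2g$ distinct *test words* $t_i,t'_i$ and one *helper word* for each test word. The neighboring corpora are $B_M\cup\mathcal A\cup\{d\}$ and $B_M\cup\mathcal A\cup\{d'\}$, where
$$d=a_K^{L-g}\,t_1\cdots t_g,\qquad d'=a_K^{L-g}\,t'_1\cdots t'_g,$$
and $\mathcal A$ is a finite collection of documents. We take limits in the order in which they appear below.

**Step 1: the limit $M\to\infty$.** Relabel the topics as in Proposition 5. For a non-anchor word $u$, define the probability vector $x_u$ by $x_{u,k}\propto\nu_k\phi_k^u$. Put $x_{a_k}=e_k$. For any document $d_0$, define the positive continuous function
$$\ell(d_0;x)=\mathbb E_\theta\prod_{u\in d_0}\sum_k\frac{\theta_kx_{u,k}}{\nu_k},$$
where the product runs over tokens. We claim that under $\pi_{B_M\cup\mathcal A}$, the law of $x$ converges weakly to
$$\mu_{\mathcal A}(dx)\propto\prod_{d_0\in\mathcal A}\ell(d_0;x)\prod_{u\text{ non-anchor}}\mathrm{Dir}(\beta)(dx_u).$$

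Under $\pi_{B_M}$, the variables $G_k^u$ for non-anchor words are i.i.d. $\mathrm{Gamma}(\beta)$ and independent of $\mathbf z$. With probability tending to one, the relabeling agrees with a function of $\mathbf z$, and $G_k/(ML)\to\nu_k$. Hence the variables $ML\phi_k^u$ converge jointly in law to $S_ux_{u,k}/\nu_k$, where all $S_u\sim\mathrm{Gamma}(K\beta)$ and $x_u\sim\mathrm{Dir}(\beta)$ are independent.

Adding $\mathcal A$ reweights the posterior by its likelihood. Up to a power of $ML$, this weight is a fixed polynomial in the anchor columns and the variables $ML\phi_k^u$. Its limit is $\prod_{d_0}\ell(d_0;x)$ times a monomial in the $S_u$, and the monomial does not affect the law of $x$.

It remains to check uniform integrability of the weights. Under $\pi_{B_M}$, for each integer $j\ge1$,
$$\mathbb E[(M\phi_k^u)^j]\le(\beta)_j\,\mathbb E[(M/N_k)^j].$$
This is bounded in $M$. Indeed, $N_k\ge V\beta$ always, and by Proposition 2, $N_k$ is at least a constant multiple of $M$ outside an exponentially unlikely event. The claim follows.

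The vector $x$ is a function of $\Phi$. Also, $\Delta_\epsilon$ is lower semicontinuous under weak convergence, since it is a supremum over continuous test functions with values in $[0,1]$. Apply the claim to $\mathcal A\cup\{d\}$ and $\mathcal A\cup\{d'\}$. If every test word occurs at least $n$ times in $\mathcal A$, then for $\mu=\mu_{\mathcal A}$,
$$\delta_n(\epsilon)\ge\mathbb E_\mu\Big(\frac{\ell(d;x)}{\mathbb E_\mu\ell(d;x)}-e^\epsilon\frac{\ell(d';x)}{\mathbb E_\mu\ell(d';x)}\Big)_+.\tag{10}$$
The right side is weakly continuous in $\mu$, so (10) passes to the limits below.

**Step 2: fixing a helper word.** Take $t\in\{t_i,t'_i\}$, and let $v$ be its helper. Note that $i\le g<K$. For a probability vector $x$, put $o=1-x_i-x_K$. As functions of $x=x_v$, the likelihoods of the documents $a_i^{L-1}v$ and $a_K^{L-1}v$ are proportional to
$$\ell_1=\kappa x_i+x_K/\rho+o,\qquad\ell_2=x_i+\kappa x_K/\rho+o.$$
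Both increase strictly when mass moves from $o$ to $x_K$. Along the edge $(1-y)e_i+ye_K$, the first decreases in $y$ and the second increases, because $1<1/\rho<\kappa$.

By strict concavity of the logarithm, for each $y\in(0,1)$ there is $p\in(0,1)$ such that $\ell_1^p\ell_2^{1-p}$ is uniquely maximized at that point of the edge. Include $\lfloor pM'\rfloor$ and $\lfloor(1-p)M'\rfloor$ copies of the two documents and let $M'\to\infty$. This fixes $x_v$ at the chosen point.

**Step 3: making a test word frequent but undecided.** With $x_v$ fixed, the document $v^{L-1}t$ has likelihood proportional to
$$\sum_k(\alpha+\bar m_k)\,x_{t,k}/\nu_k.$$
Here $\bar m_k$ is the expected number of tokens in topic $k$ for the document $v^{L-1}$. It vanishes for $k\notin\{i,K\}$. As $y$ runs from $0$ to $1$, $\bar m_K=L-1-\bar m_i$ runs continuously from $0$ to $L-1$.

The ratio of the coefficient of $x_{t,K}$ to that of $x_{t,i}$ therefore takes every value between $1/(\kappa\rho)<1$ and $\kappa/\rho>1$. Given $\sigma\in\mathbb R$ and large $n$, choose $y$ so that this ratio is $1+\sigma/n$. Then $n$ copies of $v^{L-1}t$ reweight $x=x_t$ by
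$$(1+\sigma x_K/n-\lambda_no)^n.$$
Here $1-\lambda_n\in(0,\rho(1+\sigma/n)]$ is the relative coefficient of the remaining topics. (If $K=2$, then $o=0$.)

Write $x_K=(1-o)s$. Under the prior, $s\sim\mathrm{Beta}(\beta,\beta)$ is independent of $o$. The weight factors as
$$(1-\lambda_no)^n\Big(1+\frac{\sigma s}n\cdot\frac{1-o}{1-\lambda_no}\Big)^n.$$
As $n\to\infty$, the first factor concentrates $o$ at zero without affecting $s$. The second is bounded and tends to $e^{\sigma s}$ as $n\to\infty$ and $o\to0$. So in the limit $x_t=(1-s)e_i+se_K$.

We may also include a fixed number $J$ of copies of $a_i^{L-2}\,t\,t$, whose likelihood on this edge we call $q(s)$. The limiting density of $s$ is then proportional to
$$e^{\sigma s}q(s)^J\,(s(1-s))^{\beta-1}.\tag{11}$$

**Step 4: the resulting bound.** Documents of $\mathcal A$ that serve different test words share only anchors. The edge coordinates $\mathbf s=(s_i)$ and $\mathbf s'=(s'_i)$ of the test words are therefore independent. Each has a density (11), with its own freely chosen $\sigma$ and $J$. We have $\ell(d;x)=f(\mathbf s)$ and $\ell(d';x)=f(\mathbf s')$ for the same positive continuous function $f$. So (10) gives
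$$\delta_\infty(\epsilon)\ge\mathbb E\Big(\frac{f(\mathbf s)}{\mathbb Ef(\mathbf s)}-e^\epsilon\frac{f(\mathbf s')}{\mathbb Ef(\mathbf s')}\Big)_+.\tag{12}$$
The right side is continuous in $\rho$, so we may now set $\rho=1/\Lambda$. The Dirichlet moment formula then gives
$$R_0:=\frac{f(\mathbf 1)}{f(\mathbf 0)}=\frac{(\alpha)_L}{(\alpha)_{L-g}\,\alpha^g}\,\Lambda^g=\kappa_g\Lambda^g.$$

### Proof of Theorem 3

Let $e^\epsilon<R_0^2$ and take $J=0$. Give each $t_i$ the parameter $-\sigma$ and each $t'_i$ the parameter $\sigma$. As $\sigma\to\infty$, we have $\mathbb Ef(\mathbf s)\to f(\mathbf 0)$ and $\mathbb Ef(\mathbf s')\to f(\mathbf 1)$.

At $(\mathbf s,\mathbf s')=(\mathbf 1,\mathbf 0)$, the integrand of (12) thus tends to $R_0-e^\epsilon/R_0>0$. Fix a finite $\sigma$ for which it is positive. The integrand is continuous and the measure has full support, so $\delta_\infty(\epsilon)>0$. ∎

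### Proof of Theorem 4

The upper bound follows from Theorem 2 and Proposition 3. For the lower bound, we have $\rho=1/\kappa$ and $R_0=\kappa^2$. Normalizing $f$ and $q$ at zero, the Dirichlet moments give
$$f(s)=1+(R_0-1)s,\qquad q(s)=1+(r-1)s^2,\qquad r=\frac{(\alpha+1)(L-1+\alpha)}{\alpha(L-2+\alpha)}\in(1,4].$$

We first show that $q(s)<r^s$ on $(0,1)$. The function $r^s-q(s)$ has positive third derivative, so it has at most three zeros. Two of them are $0$ and $1$. Its derivative at $1$ is $r\log r-2(r-1)$. This is negative for $1<r\le4$, because it is convex in $r$, zero at $r=1$ and negative at $r=4$. Since $r^s-q(s)\to\infty$, the third zero lies beyond $1$. The function is thus positive on $(0,1)$.

Now write (11) as
$$e^{\sigma's}\,\big(q(s)r^{-s}\big)^J\,(s(1-s))^{\beta-1},\qquad\sigma'=\sigma+J\log r.$$
As $J\to\infty$, the mass of any interval $[\eta,1-\eta]$ tends to zero, uniformly in $\sigma'$. To see this, compare it with a short interval ending at $1$ if $\sigma'\ge0$, or starting at $0$ if $\sigma'<0$. On that short interval $e^{\sigma's}$ is at least as large, and $q(s)r^{-s}$ is larger by a fixed factor.

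For each $J$, the choice of $\sigma'$ can give $s$ any prescribed mean in $(0,1)$. Hence every nondegenerate Bernoulli law is a weak limit of the laws (11), and (12) holds for independent Bernoulli variables $s,s'$.

Put $b=\delta^{1/3}$, and choose
$$\frac{\Pr(s=1)}{\Pr(s=0)}=\frac b{(1-b)R_0},\qquad\Pr(s'=0)=b.$$
Consider the event $\{s=1,\ s'=0\}$. After reweighting by $f(s)$, it has probability $b^2$. After reweighting by $f(s')$, it has probability at most $b^2/((1-b)R_0)^2$. If $\delta_\infty(\epsilon)\le\delta$, then (12) gives
$$b^2-\frac{e^\epsilon b^2}{(1-b)^2R_0^2}\le b^3.$$
Therefore $e^\epsilon\ge(1-b)^3R_0^2=(1-\delta^{1/3})^3\kappa^4$. ∎
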